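\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ins}[1]{\mathsf{#1}}

\title{Undecidability of Hourglass Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that language emptiness is undecidable for \emph{hourglass automata}, whose clocks are bounded and can be reversed. Osada, French, Reynolds and Smallbone proved decidability for two clocks and left larger numbers open. If an automaton can be required to act at the instant a glass runs out, then three clocks of capacity one suffice and no clock has to be stopped. The problem then remains undecidable when runs must finish within any fixed time $T>2$. The same holds, under the usual semantics, for three-clock timed automata whose only update is $x:=1-x$. The proof reduces Hilbert's tenth problem to a question about products of Fibonacci and Lucas numbers. We then show that four clocks suffice, in unbounded time, when there are no invariants and an empty glass may be noticed late.
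\end{abstract}

\section{Introduction}

Timed automata, introduced by Alur and Dill~\cite{ad94}, are hybrid automata whose variables are clocks, and their language emptiness problem is decidable. Small changes to the model destroy this property. Henzinger et al.~\cite{hkpv98} show that one stopwatch among several clocks is enough, and Bouyer et al.~\cite{bdfp04} classify many clock updates by their effect on decidability. In singular hybrid automata, each variable has a constant rate in each location, and three variables give undecidability when rates and guards are unrestricted (see~\cite{kmt13}). B\'erard and Dufourd~\cite{bd00} allow guards on sums of clocks and obtain decidability for two clocks. Krishna, Latha and Reji~\cite{klr26} recently proved undecidability of that model for three clocks, by a reduction whose runs take unbounded time. Manasa et al.~\cite{mkn08} had done so for a richer model that also has updates such as $x:=d-y$.

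Bounding the duration of runs can restore decidability. Brihaye et al.~\cite{bdgorw11} prove this for rectangular hybrid automata with non-negative rates. They also show that it fails when negative rates are allowed, by simulating a two-counter machine with variables that run at different speeds.

Osada et al.~\cite{ofrs14} define hourglass automata, in which a clock runs forwards or backwards at unit speed and is compared only with its two bounds. They express a flip by the timed automaton update $x:=c_x-x$ and prove that emptiness is decidable for at most two clocks. Their regions fail for three clocks. They ask what happens beyond two, and suggest that a coarser description of the states might still give an algorithm.

We show that there is no such algorithm. The number of clocks we need depends on a point that~\cite{ofrs14} leaves implicit: whether an automaton can be forced to act at the instant a glass runs out. The hourglass puzzles of that paper assume that it can, and so does the timed automaton model used in its proofs.
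\begin{itemize}
\item If it can, emptiness is undecidable with three clocks of capacity one that are never stopped, even within any fixed time bound $T>2$ (Theorem~\ref{thm:three}). In particular, three is the least number of clocks for which the update $x:=c_x-x$ makes emptiness undecidable.
\item If it cannot, emptiness in unbounded time is undecidable with four such clocks (Theorem~\ref{thm:four}). These automata have no invariants, so this result holds under either convention.
\end{itemize}
To our knowledge, time-bounded undecidability was not known for hybrid automata with three variables, rates $\pm1$ and no diagonal guards.

Consider three glasses that hold $a$, $b$ and $0$. If the first runs out while the others fill, they hold $0$, $a+b$ and $a$. Repeating this step multiplies a stored number by a Fibonacci or a Lucas number, and it takes little time if the number is small. Comparing the number with a constant is expensive, because a glass must run from one end to the other. Our automata make only two such comparisons, one at the start and one at the end, and these force the product of all multipliers to be $1$. By the identity $F_{2n}=F_nL_n$, this links indices that differ by a power of two. The capacity of the glasses bounds every partial product at no cost in time, which gives linear inequalities between the indices. Inequalities and doubling together express every Diophantine equation.

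\section{Applications}

Hourglass automata were proposed as models of material flow, with a glass standing for a silo that fills and empties at the same rate. Our results limit the exact verification of such models.
\begin{itemize}
\item Suppose a controller reacts at once to ``full'' and ``empty'' signals. Then safety is undecidable for three identical silos, even over a horizon only slightly longer than two filling times.
\item Suppose it may react with arbitrary delay. Then safety over an unbounded horizon is undecidable for four identical silos.
\end{itemize}
Both statements concern nondeterministic controllers with no lower bound on the time between two switches.

\section{Hourglass Automata}

\subsection{Preliminaries}

We write $\ord_p n$ for the exponent of the prime $p$ in $n$. The Fibonacci and Lucas numbers satisfy $G_{n+1}=G_n+G_{n-1}$, with $(F_0,F_1)=(0,1)$ and $(L_0,L_1)=(2,1)$. We have $F_{2n}=F_nL_n$. With $\varphi=(1+\sqrt5)/2$ and $n$ even, we also have $F_n=(\varphi^n-\varphi^{-n})/\sqrt5$ and $L_n=\varphi^n+\varphi^{-n}$.

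We use three published results.
\begin{enumerate}
\item (Matiyasevich~\cite{mat93}) It is undecidable whether a finite system of equations of the forms $x=1$, $x+y=z$ and $xy=z$ has a solution in positive integers.
\item (Carmichael~\cite{car13}) For $n>12$, some prime divides $F_n$ and no $F_k$ with $0<k<n$. Hence the numbers $F_n$, $n>12$, are multiplicatively independent: in a non-trivial relation, such a prime for the largest index could not cancel.
\item (Minsky~\cite{min67}) Halting is undecidable for the following \emph{one-register machines}. The register holds a positive integer $n$, initially $1$. The control state and $n\bmod 6$ determine the next control state and a factor $\rho\in\{1,2,3,\frac12,\frac13\}$ such that $\rho n$ is an integer. Then $n$ is replaced by $\rho n$. (Two counters are stored as $2^{c_1}3^{c_2}$.)
\end{enumerate}

\subsection{Syntax}

We only need the automata of~\cite{ofrs14} in which every capacity is $1$ and no clock is ever stopped.

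\begin{definition}
A \emph{unit hourglass automaton} has finitely many locations, some initial and some final, and finitely many clocks. Each clock has a value in $[0,1]$ and is either rising or falling. Initially all clocks are $0$ and rising. A delay $t$ changes a value $v$ to $\min(1,v+t)$ if the clock is rising, and to $\max(0,v-t)$ if it is falling. Each location has an invariant. Each transition has a label, a guard and a set of clocks to \emph{flip}, that is, to reverse in direction. Guards and invariants are conjunctions of strict or non-strict comparisons of clocks with $0$ and $1$.
\end{definition}

\subsection{Timed Languages}

A run alternates delays and transitions. It is accepting if it ends in a final location, and its \emph{duration} is the sum of its delays. The language is non-empty exactly when an accepting run exists.

Invariants can be read in two ways. In the \emph{prompt} reading, the invariant must hold during the part $[0,t)$ of a delay $t$. In the \emph{closed} reading, it must hold during $[0,t]$. Under the prompt reading, the invariant $x>0$ lets a falling clock run out and then forces a transition. Under the closed reading it prevents the clock from running out. The distinction does not arise for timed automata with the update $x:=1-x$, where the ordinary invariant $x\le1$ forces the transition.

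It is convenient to work in a model that embeds in both settings.

\begin{definition}
A \emph{box automaton} has finitely many locations and variables. The variables start at $0$. Each location gives each variable the rate $+1$ or $-1$, with all rates $+1$ in the initial location. A delay is allowed if it keeps all variables in $[0,1]$. Transitions do not change the variables, and their guards are conjunctions of tests $x=0$ and $x=1$.
\end{definition}

Box automata are singular hybrid automata with no resets and no diagonal guards.

\begin{lemma}\label{lem:box}
From a box automaton we can construct each of the following, with one clock for each variable and the same timed language:
\begin{enumerate}
\item a unit hourglass automaton under the prompt reading;
\item a timed automaton whose only update is $x:=1-x$ and whose constraints compare clocks only with $0$ and $1$.
\end{enumerate}
\end{lemma}
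\begin{proof}
For (1), flip a clock whenever its rate changes. Use the invariant $x<1$ for rising clocks and $x>0$ for falling clocks. These allow exactly the delays of the box automaton.

For (2), use a clock $\hat x$ equal to $x$ when the rate is $+1$ and to $1-x$ when it is $-1$. Apply $\hat x:=1-\hat x$ when the rate changes, rewrite the guards accordingly, and use the invariant $\hat x\le1$ everywhere.
\end{proof}

A \emph{content} of a clock or variable $x$ is one of $x$ and $1-x$. Our automata record in their locations which of the two is meant. From now on, ``rising'', ``falling'', ``empty'' and all guards refer to contents.

\section{Three Hourglasses in Bounded Time}

We pass from box automata to register programs, then to schedules of multiplications, and finally to Diophantine systems.

\subsection{Register Programs}

\begin{definition}
A \emph{register program} is a finite graph with a start vertex and an accepting vertex, whose edges carry instructions from the table below. It acts on registers $a,b\in[0,1]$, initially $0$. An instruction blocks if its requirement fails or its result lies outside $[0,1]$.
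\begin{center}
\begin{tabular}{lll}
instruction & effect & cost\\ \hline
$\ins{skip}$ & none & $0$\\
$\ins{swap}$ & exchange $a$ and $b$ & $0$\\
$\ins{zero}$ & require $b=0$ & $0$\\
$\ins{full}$ & require $b=1$, then set $b:=0$ & $0$\\
$\ins{add}$, $\ins{sub}$ & $b:=b+a$, $b:=b-a$ & $a$\\
$\ins{raise}$, $\ins{lower}$ & $b:=b'$ for any $b'\ge b$, any $b'\le b$ & $|b'-b|$
\end{tabular}
\end{center}
An execution is \emph{small} if $a,b,b'\le\frac12$ at every $\ins{raise}$ and $\ins{lower}$.
\end{definition}

\begin{lemma}\label{lem:prog}
From a register program we can construct a box automaton with three variables such that every accepting run gives an accepting execution, and every small accepting execution gives an accepting run whose duration is its cost.
\end{lemma}
\begin{proof}
Between instructions, two variables have contents $a$ and $b$, and the third has content $s=0$. The location records which variable has which role. The initial location is left under the guard that all variables are $0$.

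For $\ins{add}$, let $a$ fall and let $b$ and $s$ rise, with exit guard $a=0$. The delay is exactly $a$, and the variables for $a$ and $s$ then exchange roles. For $\ins{sub}$, do the same with $b$ falling.

For $\ins{raise}$, let all three rise for an arbitrary time $t$. Then let $a$ and $s$ fall while $b$ still rises, with exit guard $s=0$. This restores $a$ and adds $2t$ to $b$ in time $2t$. For $\ins{lower}$, let $b$ fall in both locations. In a small execution $a+t\le\frac34$, so these delays are allowed.

The other instructions use a location in which $s$ rises and the exit guard includes $s=0$, so no time passes. The guard also includes the requirement on $b$, if there is one. After $\ins{swap}$ two roles are exchanged. After $\ins{full}$ we switch to the other content of the variable for $b$, which is $0$.
\end{proof}

\begin{lemma}\label{lem:mul}
Let $G$ be $F$ or $L$, and let $P$ be an ultimately periodic set of integers $\ge3$. There is a subprogram all of whose complete executions from $(a,0)$ end in $(G_Na,0)$ for some $N\in P$. There is another all of whose complete executions end in $(a/G_N,0)$ for some $N\in P$.

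Conversely, let $N\in P$, and let $A$ be the larger of the initial and the intended final value of $a$. If $A\le1$, then the corresponding execution exists, keeps both registers at most $A$, and costs at most $3A$.
\end{lemma}
\begin{proof}
To multiply, first reach $(G_1a,G_0a)$. This needs nothing for $F$, and two $\ins{add}$ instructions for $L$. The sequence $\ins{add};\ins{swap}$ takes $(G_ia,G_{i-1}a)$ to $(G_{i+1}a,G_ia)$ at cost $G_ia$. Repeat it $N-1$ times, using the finite control to ensure $N\in P$. Finish with $\ins{lower};\ins{zero}$. For both sequences the total cost is $(G_{N+1}-1+G_{N-1})a\le3G_Na$.

To divide, run this in reverse: $\ins{raise}$, then $N-1$ times $\ins{swap};\ins{sub}$, then two $\ins{sub}$ instructions if $G=L$, then $\ins{zero}$. The complete executions are exactly the reversals of those above, and they have the same costs.
\end{proof}

\subsection{Schedules}

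A schedule lists the multiplications that a program will make, leaving their indices open. Let $[1],[2],\dots$ be a basis of a free abelian group.

\begin{definition}
A \emph{schedule} consists of blocks $1,\dots,k$ and integer bounds $\kappa_1,\dots,\kappa_k$, with $\kappa_k=0$. A block is a finite list of \emph{slots}. A slot has a kind $F$ or $L$, a sign $\sigma=\pm1$, and a \emph{range}, which is an ultimately periodic set of positive integers. Some slots of kind $L$ may be marked as \emph{repeated}.

A \emph{filling} puts one index from the range into each ordinary slot, and a finite, possibly empty, list of such indices into each repeated slot. An index $n$ in a slot of sign $\sigma$ has \emph{weight} $\sigma n$. Its \emph{symbol} is $\sigma[n]$ for kind $F$ and $\sigma([2n]-[n])$ for kind $L$. The \emph{level} $\lambda_i$ is the total weight in blocks $1,\dots,i$.

A filling is \emph{balanced} if its symbols sum to zero. It is \emph{valid} if it is balanced and $\lambda_i\le\kappa_i$ for all $i$. A schedule is \emph{tidy} if no balanced filling has the same index twice in a repeated slot.
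\end{definition}

The homomorphism $[n]\mapsto n$ sends symbols to weights. So any collection of indices whose symbols sum to zero has total weight zero.

\begin{lemma}\label{lem:sched}
From a tidy schedule and a rational $T>2$ we can construct a register program with the following properties. If it has an accepting execution, the schedule has a valid filling. If the schedule has a valid filling, it has a small accepting execution of cost at most $T$.
\end{lemma}
\begin{proof}
Let $\nu$ be the number of slots and put $C=3^{\nu+1}$. Choose an integer $K\ge2C$ with $(12kC+1)/K\le T-2$. Then choose an even $M>12$ such that $\theta=\varphi^M$ exceeds $CK$. Put
\[
f(n)=F_{Mn},\qquad l(n)=L_{Mn}=f(2n)/f(n).
\]
Let $g_i$ be $1/f(\kappa_i)$, $1$ or $f(-\kappa_i)$ according as $\kappa_i$ is positive, zero or negative. Put $g_0=1$, and note that $g_k=1$.

Let $\ins{gauge}$ be $K$ instructions $\ins{add}$ followed by $\ins{full}$. From $(a,0)$ it can be completed exactly when $a=1/K$. It then costs $1$ and restores $(a,0)$. The program is
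\[
\ins{raise};\ \ins{swap};\ \ins{gauge};\ \text{stage }1;\ \dots;\ \text{stage }k;\ \ins{gauge}.
\]
Stage $i$ multiplies $a$ by $g_i$ and by $1/g_{i-1}$. It also chooses indices for the slots of block $i$. For each index $n$ in a slot of sign $\sigma$, it multiplies $a$ by $f(n)^\sigma$ or $l(n)^\sigma$, according to the kind. All this is done by Lemma~\ref{lem:mul}, with a loop for each repeated slot. Within a stage, all divisions come before all multiplications.

Given a filling, let $\Pi_i$ be the product of the factors for the indices in blocks $1,\dots,i$. The value of $a$ after stage $i$ is $a_i=g_i\Pi_i/K$, so the last $\ins{gauge}$ requires exactly that $\Pi_k=1$. Now $\Pi_k$ is the image of the sum of the symbols under $[n]\mapsto f(n)$, and this homomorphism is injective by Carmichael's theorem. Hence $\Pi_k=1$ if and only if the filling is balanced.

We have $\frac13\le f(n)/\theta^n\le1$. We also have $l(n)/\theta^n=1+\theta^{-2n}$, and any product of these ratios over distinct $n$ lies in $[1,3]$. Since the schedule is tidy, in a balanced filling each slot contributes a factor that is within a factor $3$ of $\theta$ raised to the slot's weight. Similarly, $g_i$ is within a factor $3$ of $\theta^{-\kappa_i}$. Therefore every balanced filling satisfies
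\begin{equation}\label{eq:size}
C^{-1}\theta^{\lambda_i-\kappa_i}\le Ka_i\le C\theta^{\lambda_i-\kappa_i}.
\end{equation}

An accepting execution defines a balanced filling with all $a_i\le1$. By~\eqref{eq:size}, $\theta^{\lambda_i-\kappa_i}\le CK<\theta$. The exponent is an integer, so $\lambda_i\le\kappa_i$ and the filling is valid.

Conversely, take a valid filling and put $\varepsilon=C/K\le\frac12$. By~\eqref{eq:size}, every stage starts and ends with $a\le\varepsilon$. Within a stage, $a$ first decreases and then increases, by a factor of at least $2$ each time. So the values $A$ of Lemma~\ref{lem:mul} are at most $\varepsilon$, and they sum to at most $2\varepsilon$ over the divisions and at most $2\varepsilon$ over the multiplications. The execution therefore exists and is small, and each stage costs at most $12\varepsilon$. The total cost is at most $1/K+2+12k\varepsilon\le T$.
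\end{proof}

The next lemma describes what balance says about the indices.

\begin{lemma}\label{lem:chain}
If $[n]+\sum_{i=1}^r([2n_i]-[n_i])=[N]$, then $n_1,\dots,n_r$ are the numbers $n,2n,\dots,2^{r-1}n$ in some order, and $N=2^rn$.
\end{lemma}
\begin{proof}
This is clear for $r=0$. Otherwise, let $n_i$ be the least of $n_1,\dots,n_r$. The coefficient of $[n_i]$ on the left is non-negative, and no $2n_j$ equals $n_i$. So $n_i=n$. Replace $[n]+([2n]-[n])$ by $[2n]$ and apply induction.
\end{proof}

\subsection{Doubling Systems}

\begin{definition}
A \emph{doubling system} has finitely many unknowns ranging over the positive integers. It consists of linear inequalities with integer coefficients and, for each $i=1,\dots,d$, one constraint
\[
\mathrm{Dbl}_i(u_i,v_i):\qquad \ord_3u_i=i\quad\text{and}\quad v_i=2^su_i\text{ for some }s\ge1,
\]
where $u_i$ and $v_i$ are unknowns.
\end{definition}

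The conditions on $\ord_3$ will keep the indices of different constraints apart. Without them, the next lemma is essentially due to Pheidas~\cite{phe87}, building on Denef~\cite{den79}. We follow their way of defining multiplication.

\begin{lemma}\label{lem:h10}
Solvability of doubling systems is undecidable.
\end{lemma}
\begin{proof}
We may use linear equations, and we may name positive linear expressions by fresh unknowns. Let $\mathrm{Pow}(X,q,w)$ say that $X=2^s$ for some $s\ge1$ and that $w=Xq$.

We first eliminate $\mathrm{Pow}$. Given $t$ such constraints, put $\mu=3^{2t+1}$. With $c=3^{2j-1}$, replace the $j$-th of them by
\[
X\le w,\qquad \mathrm{Dbl}_{2j-1}(\mu q+c,\ \mu w+cX),\qquad \mathrm{Dbl}_{2j}(\mu q+3c,\ \mu w+3cX).
\]
These follow from $\mathrm{Pow}(X,q,w)$. Conversely, assume them, and call the two argument pairs $(u,v)$ and $(u',v')$. As $c<\mu$ and $X\le w$, both $u'/u$ and $v'/v$ lie in $(1,2)$. So the powers of two $v/u$ and $v'/u'$ have ratio in $(\frac12,2)$, and both equal the same $2^s$. Then $v'-v=2^s(u'-u)$ gives $X=2^s$, and $v=Xu$ gives $w=Xq$.

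Using $\mathrm{Pow}$, we can require an unknown to be a power of two that is at least $2$. We can also multiply any unknown by any integer polynomial in such unknowns. We claim that $n_1n_2=n_3$ if and only if there are powers of two $W,Y,Z\ge2$ and integers $q_1,q_2,q_3\ge0$ such that, with $X=W^2$, we have $n_1,n_2,n_3<W$ and
\begin{align*}
Y-1&=(X-1)n_1+(X-1)^2q_1,\\
Z-1&=(Y-1)n_2+(Y-1)^2q_2,\\
Z-1&=(X-1)n_3+(X-1)^2q_3.
\end{align*}
Observe that $(X^e-1)/(X-1)=1+X+\dots+X^{e-1}$ is at least $e$ and is congruent to $e$ modulo $X-1$. So if $n_1n_2=n_3$, we can take $W$ large, $Y=X^{n_1}$ and $Z=Y^{n_2}$.

Conversely, the equations give $X-1\mid Y-1$ and $Y-1\mid Z-1$. For powers of two this means that $Y=X^e$ and $Z=Y^{e'}$ for some $e,e'\ge1$. The observation then gives $n_1\equiv e$, $n_2\equiv e'$ and $n_3\equiv ee'$ modulo $X-1$. Both $n_1n_2$ and $n_3$ are positive and less than $X-1$, so they are equal.

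After shifting each $q_i$ by $1$, all unknowns are positive. The lemma now follows from Matiyasevich's theorem.
\end{proof}

A schedule offers only upper bounds on levels. We obtain equalities by storing every unknown twice, with opposite signs.

\begin{lemma}\label{lem:encode}
From a doubling system we can construct a tidy schedule that has a valid filling if and only if the system is solvable.
\end{lemma}
\begin{proof}
For each constraint $\mathrm{Dbl}_i(u_i,v_i)$, add four fresh unknowns and the equations
\[
z_{i1}=u_i,\qquad z_{i2}=v_i-u_i,\qquad z_{i3}=v_i+u_i,\qquad z_{i4}=u_i.
\]
By adding copies of unknowns, write all linear conditions as inequalities $\sum_j\epsilon_jy_j\le\gamma$ with $\epsilon_j\in\{-1,0,1\}$. These changes preserve solvability. Let $y_1,\dots,y_p$ be all the unknowns, number the inequalities $1,\dots,H-1$, and put $m=2\cdot3^{2p}$.

\medskip\noindent\emph{Slots.}
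Each $y_j$ has two \emph{stocks}. The positive stock has sign $\sigma=+1$ and offset $c=3^{2j-2}$. The negative stock has sign $\sigma=-1$ and offset $c=3^{2j-1}$. With $B=\{my+c:y\ge1\}$, a stock consists of these slots:
\begin{itemize}
\item a \emph{base}, of kind $F$, sign $\sigma$ and range $B$;
\item for $0\le e<H$, a \emph{piece $e$}, of kind $L$, sign $\sigma$ and range $2^eB$;
\item a \emph{top}, of kind $F$, sign $-\sigma$ and range $2^HB$.
\end{itemize}
Corresponding slots in the two stocks of an unknown are \emph{partners}.

Each $\mathrm{Dbl}_i$ has a \emph{group} of five slots, all with range $\{n:\ord_3n=2p+i\}$. There is a \emph{base} of kind $F$ and sign $+1$, and a \emph{top} of kind $F$ and sign $-1$. There are three slots of kind $L$ and sign $+1$, called \emph{first}, \emph{middle} and \emph{last}. Only the middle slot is repeated.

Each stock and each group has its own value of $\ord_3$, and doubling preserves $\ord_3$. So a filling is balanced exactly when each stock and each group is balanced separately. We apply Lemma~\ref{lem:chain} to each.
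\begin{itemize}
\item The elements of $B$ are odd. So a stock is balanced exactly when, for some $y\ge1$, its base, piece $e$ and top hold $my+c$, $2^e(my+c)$ and $2^H(my+c)$. We call $y$ the \emph{value} of the stock.
\item A group is balanced exactly when, for some $n$ and some $r\ge2$, its base holds $n$, its top holds $N=2^rn$, and its slots of kind $L$ together hold $n,2n,\dots,N/2$ once each.
\end{itemize}
In particular, the schedule will be tidy. From now on, consider a balanced filling.

The weight of a stock slot has the form $\omega(my+c)$, where $\omega$ and $c$ do not depend on the filling. The \emph{reduced level} is the level with all the terms $\omega c$ removed. It differs from the level by a known integer, so we may specify bounds on reduced levels. We now arrange the slots into blocks, in the following order.

\medskip\noindent\emph{Matching the stocks.}
For $j=1,\dots,p$, make two blocks with reduced bound $0$. The first contains piece $0$ of both stocks of $y_j$, and the second contains both tops. Let $y_j^+$ and $y_j^-$ be the values of the two stocks. If the values agree for all earlier unknowns, then the earlier slots cancel, and the two reduced levels are
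\[
m(y_j^+-y_j^-)\qquad\text{and}\qquad(1-2^H)\,m(y_j^+-y_j^-).
\]
By induction, all these bounds hold if and only if $y_j^+=y_j^-$ for every $j$. Assume this, and take the common value as the value of $y_j$. Partners then cancel in the reduced level.

Whenever we list a stock slot for a block below, we put its partner into the next block. A listed stock slot thus affects one reduced level only.

\medskip\noindent\emph{Inequalities.}
For inequality number $e$, say $\sum_j\epsilon_jy_j\le\gamma$, make one block with reduced bound $2^em\gamma$. List piece $e$ of the positive stock of $y_j$ if $\epsilon_j=1$, and piece $e$ of the negative stock if $\epsilon_j=-1$. The reduced level is $2^em\sum_j\epsilon_jy_j$. So these bounds hold if and only if all the inequalities hold. Assume this too.

\medskip\noindent\emph{Doubling constraints.}
For each $i$ in turn, make five blocks with reduced bound $0$, as in the table. Write $u,v$ for $u_i,v_i$. Let $n$, $n'$, $n''$ and $N$ be the indices in the base, first, last and top slots of the group. A complete group has total weight zero. So earlier groups contribute nothing, and the middle slot has weight $N-n-n'-n''$.
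\begin{center}
\begin{tabular}{lll}
group slot & stock slot listed & reduced level\\ \hline
first & negative base of $z_{i1}$ & $n'-mu$\\
middle & negative base of $z_{i2}$ & $N-n-n''-m(v-u)$\\
top & positive base of $z_{i3}$ & $-n-n''+m(v+u)$\\
last & positive base of $z_{i4}$ & $-n+mu$\\
base & none & $0$
\end{tabular}
\end{center}
Suppose these bounds hold. The first and fourth give $mu\le n\le n'\le mu$, so $n=mu$. The second and third then give $N-n''\le mv\le n''$. Since $n''\le N/2$, we get $mv=N/2=2^{r-1}mu$. Also $\ord_3u=\ord_3n-2p=i$. Hence $\mathrm{Dbl}_i(u,v)$ holds.

Conversely, suppose $\mathrm{Dbl}_i(u,v)$ holds. Take $n=n'=mu$, $n''=mv$ and $N=2mv$, and put the numbers $2mu,4mu,\dots,mv/2$ into the middle slot (none if $v=2u$). The group is then balanced and all five reduced levels are $0$.

\medskip
A last block contains all remaining slots and has bound $0$, which every balanced filling meets. We have shown that a valid filling gives a solution. A solution gives a valid filling by assigning the value $y_j$ to both stocks of $y_j$ and filling the groups as above.
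\end{proof}

\begin{theorem}\label{thm:three}
Fix a rational $T>2$. For each of the following classes, language emptiness is undecidable, and so is the existence of an accepting run of duration at most $T$:
\begin{enumerate}
\item unit hourglass automata with three clocks, under the prompt reading;
\item timed automata with three clocks, whose only update is $x:=1-x$ and whose constraints compare clocks only with $0$ and $1$;
\item box automata with three variables.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a doubling system, apply Lemmas~\ref{lem:encode}, \ref{lem:sched} and~\ref{lem:prog} to obtain a box automaton. If the system is solvable, it has an accepting run of duration at most $T$. Otherwise it has no accepting run at all. Lemmas~\ref{lem:h10} and~\ref{lem:box} complete the proof.
\end{proof}

\section{Late Observation}

We now consider automata without invariants, for which the two readings coincide. A guard $x=0$ no longer shows when the glass ran out, so each use of a stored number introduces an unknown error. We keep two registers $\alpha$ and $\beta$. A change is \emph{harmless} if it does not decrease $\alpha$ and does not increase $\beta$. We arrange that all errors are harmless, and a final test $\alpha<\beta$ then shows that none of them mattered. Undecidability without exact tests was shown for other hybrid models by Henzinger and Raskin~\cite{hr00}.

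A \emph{phase} is a location together with an exit guard. A clock is \emph{guarded} in a phase if the exit guard requires it to be below $1$ when it rises, and above $0$ when it falls. A guarded clock changes by exactly the delay. An \emph{idle} clock is an empty clock that is kept falling.

\begin{definition}
A \emph{pass} has one or two \emph{source} clocks and an empty \emph{target} clock. Every other clock is idle or is a \emph{passenger} with a prescribed direction. The target and the passengers are guarded in every phase.
\begin{itemize}
\item A \emph{long pass} is one phase. The sources fall, the target rises, and the passengers move as prescribed. The exit guard requires the sources to be empty. The \emph{length} of the pass is the delay.
\item A \emph{short pass} has two phases, with delays $\tau_1$ and $\tau_2$. The first has the same directions as a long pass, but its exit guard requires the sources to be non-empty. In the second, the sources still fall, while the target and the passengers reverse. Its exit guard requires the sources to be empty. The \emph{length} is $\tau_1-\tau_2$.
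\end{itemize}
\end{definition}

After a pass of length $t$, the sources are empty, the target holds $t$, and each passenger has moved by $t$ in its prescribed direction. For a long pass, $t$ is at least each initial source content. For a short pass, $t$ is less than each of them, and $t>0$ because the target is guarded. Moreover, each source of a short pass held at most $\tau_1+\tau_2<2\tau_1$, and hence less than twice the other source.

\begin{lemma}\label{lem:proc}
Suppose two of four clocks hold $\alpha$ and $\beta$, and the others are empty. There are procedures without invariants that act on one register, change the other harmlessly, and end in a state of the same form. Their complete runs satisfy the following, where primes denote new values.
\begin{enumerate}
\item For fixed positive integers $p,q$, \emph{scaling by $q/p$} gives $\alpha'\ge\frac qp\alpha$ when applied to $\alpha$, and $\beta'\le\frac qp\beta$ when applied to $\beta$.
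\item For odd $k\ge3$, \emph{rounding $\alpha$ with $k$} requires $(k-1)\alpha<1$ and gives $\alpha'\ge1/k$.
\item For even $k\ge2$, \emph{rounding $\beta$ with $k$} requires $(k+1)\beta>1$ and gives $\beta'\le1/k$.
\end{enumerate}
In (2) and (3), $k$ may be fixed, or chosen during the run from a given arithmetic progression.
\end{lemma}
\begin{proof}
We use long passes when acting on $\alpha$ and short passes when acting on $\beta$. A \emph{train} is a sequence of passes in which two clocks alternate as source and target. Let $s$ be the initial source content and $t_1,t_2,\dots$ the lengths. Then $s\le t_1\le t_2\le\cdots$ for long passes, and $s>t_1>t_2>\cdots$ for short passes.

The register not acted on is a passenger that rises in odd-numbered passes and falls in even-numbered ones. Every train will have an even number of passes, so this register changes by $(t_1-t_2)+(t_3-t_4)+\cdots$. The change is non-positive for long passes and positive for short passes, so it is harmless in both cases. The fourth clock is the \emph{accumulator}. We use three operations.

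\medskip\noindent\emph{Multiply by an even $k$.}
Run a train of $k$ passes with the accumulator as a passenger, rising from $0$. It ends at $\sum t_i$, which is at least $ks$ for long passes and at most $ks$ for short passes.

\medskip\noindent\emph{Split into $k\ge2$ parts.}
The accumulator starts at some $r$. It is a falling passenger in the first $k-1$ passes, and a second source in pass $k$. If $k$ is odd, add one more pass with the accumulator idle. Let $s'$ be the length of the last pass. Before pass $k$, the accumulator holds $r_0=r-t_1-\dots-t_{k-1}>0$. For long passes $r_0\le t_k$, and for short passes $t_k<r_0<2t_{k-1}$. By monotonicity of the lengths,
\begin{align*}
s'&\ge r/k\ \text{ and }\ (k-1)s<r&&\text{(long passes)},\\
s'&\le r/k\ \text{ and }\ (k+1)s>r&&\text{(short passes)}.
\end{align*}

\noindent\emph{Adjust.}
Here two clocks hold the registers, a clock $Q$ is empty, and the fourth clock $P$ is arbitrary. Repeat the following two phases any number of times. In the first, $Q$ and $\beta$ rise, guarded, while $\alpha$ falls, for an arbitrary time $t$. In the second, $Q$ and $\beta$ fall while $\alpha$ rises, guarded, and the exit guard requires $Q=0$. The clock $P$ either rises in both phases or falls in both.

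The second delay $t'$ is at least $t$. The registers become $\max(0,\alpha-t)+t'\ge\alpha$ and $\max(0,\beta+t-t')\le\beta$, so the change is harmless. If both registers lie in $(0,1)$, then repetitions with small $t'=t$ can bring $P$ to any value without changing them.

\medskip
To scale a register by $q/p$, use it as the source and multiply by $2q$. Treat the accumulator as the register, and adjust the clock that holds the last length. Then, with that clock as source, split the accumulator into $2p$ parts. The result $s'$ is the new value of the register. This proves (1).

To round, use the register as the source, and switch to the other content of an empty clock to obtain an accumulator with $r=1$. Split it into $k$ parts and take $s'$ as the new value. The finite control counts passes to keep $k$ in the given progression. This proves (2) and (3).
\end{proof}

\begin{theorem}\label{thm:four}
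Language emptiness is undecidable for unit hourglass automata with four clocks and no invariants.
\end{theorem}
\begin{proof}
We simulate a one-register machine. The location stores its control state and a claimed residue modulo $6$, initially $1$.

The automaton leaves its initial location under the guard that all clocks are $0$. It loads arbitrary values $\alpha\le\beta$ by letting $\beta$ rise alone and then both together, with the other clocks idle. It then rounds $\alpha$ with $5$ and $\beta$ with $4$. We put $n_1=n_2=1$ for this step.

To simulate a step, the automaton finds $\rho$ and the next control state from the stored state and residue. It scales both registers by $1/\rho$ and guesses a new residue. It then rounds $\alpha$ with $4n_1+1$ and $\beta$ with $4n_2$, for any positive $n_1,n_2$ that both have the new residue. In the halting state it lets both registers fall, and accepts under the guard $\alpha=0\wedge\beta>0$. This can be done exactly when $\alpha<\beta$.

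\medskip\noindent\emph{An accepting run implies halting.}
By Lemma~\ref{lem:proc}, after each step
\[
\alpha\ge\frac1{4n_1+1},\qquad\beta\le\frac1{4n_2}.
\]
Let the next step use the factor $\rho$ and choose $n_1',n_2'$. Both $\rho n_1$ and $\rho n_2$ are integers, because $n_1$ and $n_2$ have the stored residue. After scaling, the requirements of the two roundings give
\[
4n_1'<\rho(4n_1+1)\le4\rho n_1+3,\qquad 4n_2'+1>4\rho n_2.
\]
Hence $n_1'\le\rho n_1$ and $n_2'\ge\rho n_2$. So the ratio $n_2/n_1$ starts at $1$ and never decreases, and it increases if either of these two inequalities is strict. The final test $\alpha<\beta$ gives $4n_2<4n_1+1$, that is, $n_2\le n_1$. Therefore $n_1'=\rho n_1$ at every step. The stored residues are then correct, and the machine halts.

\medskip\noindent\emph{Halting implies an accepting run.}
Fix $\eta>0$ such that $\eta n<1$ for every register value $n$ in the halting computation. We choose $n_1=n_2=n$ at each step, and keep the registers close to the nominal values
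\[
\alpha=\frac1{(4+\eta)n},\qquad\beta=\frac1{4n}.
\]
First consider an idealised execution in which every pass of a train has length exactly $s$. In a scaling by $q/p=1/\rho$, written in lowest terms, we adjust the source to the accumulator's content divided by $2p$.

All pass lengths are positive and at most $\frac14$. The register not acted on stays in $(0,\frac12]$. A rising accumulator reaches at most $2q/(4n)\le\frac12$, since $q$ divides $n$. In the splits for scaling and for rounding $\beta$, we have $r_0=s$, so the two sources agree. In the split for rounding $\alpha$, we have $r_0=\eta/(4+\eta)$. This lies strictly between $0$ and $s$, so the long pass can again have length $s$. The idealised execution thus takes nominal values to nominal values, and it satisfies the strict guards on targets and passengers in every forward phase.

An actual long pass can have length equal to its larger source content. For small $\delta$, an actual short pass whose sources are within $\delta$ of $s$ can have length $s-5\delta$, by taking $\tau_1=s-2\delta$ and $\tau_2=3\delta$. The guards on the target and passengers in its second phase hold automatically, since $\tau_2<\tau_1$. Adjusting need not change the registers. There are only finitely many passes, so by induction an actual run can follow the idealised execution as closely as we wish. The nominal values satisfy $\alpha<\beta$, so a close enough run accepts.
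\end{proof}

\section{Conclusion and Future Work}

We have shown that the two-clock theorem of Osada et al.\ does not extend to hourglass automata in general, even with equal capacities and without stopping. Under the prompt reading, and for timed automata with the update $x:=1-x$, undecidability begins at three clocks and survives every fixed time bound greater than $2$. Without invariants, four clocks give undecidability in unbounded time.

Two cases are left open. The first is three clocks under the closed reading. Our four-clock construction needs one clock to hold a register while the other three act on the second register, and we do not know whether this can be avoided. The second is three clocks with a time bound $T\le2$, where the two comparisons with a constant no longer fit into a run.

\begin{thebibliography}{99}

\bibitem{ad94} R.~Alur and D.~L. Dill. A theory of timed automata. \emph{Theoretical Computer Science} 126 (1994), 183--235.

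\bibitem{bd00} B.~B\'erard and C.~Dufourd. Timed automata and additive clock constraints. \emph{Information Processing Letters} 75 (2000), 1--7.

\bibitem{bdfp04} P.~Bouyer, C.~Dufourd, E.~Fleury and A.~Petit. Updatable timed automata. \emph{Theoretical Computer Science} 321 (2004), 291--345.

\bibitem{bdgorw11} T.~Brihaye, L.~Doyen, G.~Geeraerts, J.~Ouaknine, J.-F. Raskin and J.~Worrell. On reachability for hybrid automata over bounded time. \emph{ICALP 2011}. arXiv:1104.5335.

\bibitem{car13} R.~D. Carmichael. On the numerical factors of the arithmetic forms $\alpha^n\pm\beta^n$. \emph{Annals of Mathematics} 15 (1913), 30--70.

\bibitem{den79} J.~Denef. The Diophantine problem for polynomial rings of positive characteristic. \emph{Logic Colloquium '78}, North-Holland, 1979.

\bibitem{hkpv98} T.~A. Henzinger, P.~W. Kopke, A.~Puri and P.~Varaiya. What's decidable about hybrid automata? \emph{Journal of Computer and System Sciences} 57 (1998), 94--124.

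\bibitem{hr00} T.~A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. \emph{HSCC 2000}.

\bibitem{klr26} S.~Krishna, D.~Latha and D.~Reji. Three clocks suffice for undecidability of timed automata with additive constraints. arXiv:2612.07953, 2026.

\bibitem{kmt13} S.~N. Krishna, U.~Mathur and A.~Trivedi. Weak singular hybrid automata. arXiv:1311.3826, 2013.

\bibitem{mkn08} L.~Manasa, S.~N. Krishna and K.~Nagaraj. Updatable timed automata with additive and diagonal constraints. \emph{CiE 2008}.

\bibitem{mat93} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{ofrs14} Y.~Osada, T.~French, M.~Reynolds and H.~Smallbone. Hourglass automata. \emph{GandALF 2014}. arXiv:1408.5965.

\bibitem{phe87} T.~Pheidas. An undecidability result for power series rings of positive characteristic. \emph{Proceedings of the American Mathematical Society} 99 (1987), 364--366.

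\end{thebibliography}

\end{document}
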